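# How Finely Must a Privacy Budget Be Divided to Publish a Dependency Graph?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private synthesizers for high-dimensional data often begin by deciding which pairs of attributes are dependent. The direct method divides the privacy budget among all $\binom d2$ pairs. We ask whether this is necessary, and find that the answer depends on the attributes' domain size $q$, even though the sensitivity of the usual dependency scores does not. For a table with $n$ rows and $\bar q=\min\{q,d\}$, we give an $\epsilon$-differentially private mechanism that estimates all pairwise scores with maximum error

$$\widetilde O\left(\min\left\{\sqrt{\frac{d\bar q}{\epsilon n}},\ \frac{d\sqrt{d\bar q}}{\epsilon n}\right\}\right).$$

It applies to mutual information and to the total variation distance from independence. For the latter score we prove a lower bound that matches up to $d^{o(1)}$ and logarithmic factors, for every $q$, every $\epsilon\le1$ and every $n\ge d\bar q/\epsilon$, even if only one thresholded graph is released. The proof makes the dependency graph decode a locally decodable code. For mutual information, the same construction shows that dividing the budget among all pairs is nearly optimal for attributes of $O(\log d\log\log d)$ bits when $\epsilon$ is sufficiently small.

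**Keywords:** Differential privacy, dependency graph, mutual information, minimax error, locally decodable codes

## 1. INTRODUCTION

A common way to publish a high-dimensional table privately is to learn which attributes depend on each other, and then to measure only the marginals that this structure calls for. The *JTree* method of Chen, Xiao, Zhang and Xu [7] builds a *dependency graph* by comparing the mutual information of each pair of attributes with a threshold. Its authors note that the sensitivity of mutual information does not grow with the domain sizes. They aim to obtain all $\binom d2$ comparisons without giving each its own share of the budget.

The generic threshold mechanism they use was later shown not to have its claimed privacy guarantee [8, 15]. That finding concerns arbitrary queries, so it does not settle whether the goal is attainable. The $\binom d2$ scores are computed from only $d$ columns, and a mechanism might exploit this. We therefore ask: *how finely must the budget be divided to publish a dependency graph?*

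We study two scores. One is mutual information $I$. The other is the total variation distance $T$ between a pair's distribution and the product of its marginals, which later synthesizers use in the same role [6, 23, 24].

Suppose that each attribute has $q$ values. Up to logarithmic factors, known methods reach constant accuracy with $d^2/\epsilon$ rows by perturbing each score, or with $dq^2/\epsilon$ rows by first releasing every two-way table. If only individual cell frequencies were wanted, the dependence on $q$ would be logarithmic. We show that the relevant quantity for dependency graphs is $d\min\{q,d\}$. Throughout, let

$$\bar q=\min\{q,d\},\qquad R=\min\left\{\sqrt{\frac{d\bar q}{\epsilon n}},\ \frac{d\sqrt{d\bar q}}{\epsilon n}\right\}. \tag{1}$$

We have $R\le 1$ exactly when $n\ge d\bar q/\epsilon$.

**Contributions.** Our main result is that $R$ is the optimal error for the score $T$ throughout this range, up to $d^{o(1)}$ and logarithmic factors.

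First, we give a mechanism with error $O(R\log^9(dn))$ for both scores (Theorem 1). It lowers the number of rows needed from about $d\min\{q^2,d\}/\epsilon$ to about $d\min\{q,d\}/\epsilon$. At $q=\sqrt d$, this is $d^{3/2}/\epsilon$ in place of $d^2/\epsilon$. On large tables, the mechanism behaves as if the budget had been divided into $d^{3/2}\bar q^{1/2}$ shares.

Second, we prove the lower bound $R/d^{o(1)}$ for $T$, even for yes-or-no answers at one threshold (Theorem 2). When $q\ge d^2$, it sharpens to $\Omega(d^2/(\epsilon n\log^3d))$. Dividing the budget among all pairs is then optimal up to logarithmic factors.

Third, we prove lower bounds for mutual information (Theorem 3). For every $\eta>0$, error $d^{2-\eta}/(\epsilon n)$ is unattainable for attributes of $O_\eta(\log d\log\log d)$ bits once $\epsilon$ is small enough. Even at $\epsilon=1$, accuracy $\alpha$ cannot be reached with $d\cdot\mathrm{poly}(\log d,\log q,1/\alpha)$ rows.

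Two limitations remain. Our mechanism takes exponential time. Also, for mutual information at constant $\epsilon$, our bounds do not match. Section 5.4 relates that gap to an open problem in coding theory.

## 2. RELATED WORK

PrivBayes [23], PrivSyn [24] and PrivMRF [6] use $T$, up to scaling, to select marginals. Zhang, Kamath, Kulkarni and Wu [22] prove lower bounds for privately learning the structure of a Markov random field. Their target is a conditional independence graph, whereas ours is defined by the pairwise scores of an arbitrary table.

The closest upper bounds come from general query release. The mechanism of Steinke and Ullman [21] answers $w$ queries of sensitivity $1/n$ with maximum error $O(w/(\epsilon n))$. Fitzsimons [11] answers linear queries $\mathcal Q$ on a universe $\mathcal X$ with maximum error $O(\sqrt{\log|\mathcal X|\log|\mathcal Q|/(\epsilon n)})$, following Nikolov's result for average error [17]. Applied to all sets of cells in all two-way tables, this gives our scores to within $\widetilde O(q\sqrt{d/(\epsilon n)})$. Our improvement is in the dependence on $q$, and comes from never estimating the tables themselves.

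We take three ideas from Fitzsimons: a transcript consisting only of selected queries, a likelihood envelope, and the comparison of likelihoods through an unbiased approximation. For linear queries, sampling rows supplies that approximation. Our scores are nonlinear, and constructing the approximation is the main step of our upper bound. It draws on sampling estimators for frequency statistics [1], coordinated sampling of sets [12], and randomized multilevel estimation [19]. We also use the halving idea of the median mechanism [20] and the exponential mechanism [16].

Our lower bounds use packing [13]. De [9] showed that general low-sensitivity queries can be harder than counting queries, but here the queries are prescribed. Our packing combines the classical decoding of polynomials along lines [5] with the majority random access code [2]. Reading one bit from the joint distribution of two messages is also the subject of conditional disclosure of secrets, which has recently seen major progress [18]. The randomness bound in [18] corresponds to superpolynomially many rows. A tight bound at constant $\epsilon$ can use only $O(d^2)$.

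## 3. PROBLEM FORMULATION

### 3.1 Problem Statement

A table $D$ has $n\ge2$ rows and $d\ge2$ attributes $A_1,\dots,A_d$, each with values in $[q]$, where $q\ge2$. We write $\mathrm{dist}(D,D')$ for the number of rows in which two tables differ. We assume $0<\epsilon\le1$, take $\log$ to base 2, and put $\Lambda=\log(dn)$ and $w=\binom d2$.

*Definition 1.* (Differential Privacy [10]) A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]$ for every event $O$ whenever $\mathrm{dist}(D,D')=1$.

For a pair of attributes, let $c_{xy}$ count the rows with values $(x,y)$, let $c_{x\cdot}$ and $c_{\cdot y}$ be the one-way counts, and let $p=c/n$. The two scores are

$$I=\sum_{x,y}p_{xy}\log\frac{p_{xy}}{p_{x\cdot}p_{\cdot y}},\qquad T=\frac12\sum_{x,y}|p_{xy}-p_{x\cdot}p_{\cdot y}|.$$

*Definition 2.* (Accuracy) A graph on the attributes is *$\alpha$-accurate at threshold $\theta$* if it contains every pair with score above $\theta+\alpha$ and no pair with score below $\theta-\alpha$. Accuracy $\alpha$ is *unattainable* if, for some $\theta$, no $\epsilon$-differentially private mechanism returns such a graph with probability at least $2/3$ on every table.

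Estimates with maximum error $\alpha$ give $\alpha$-accurate graphs at all thresholds, including the pair-dependent thresholds of [7]. We prove upper bounds for estimates and lower bounds for graphs.

### 3.2 A Common Form for the Scores

Fix either score, and let $F(D)\in\mathbb R^w$ be $n$ times the vector of pairwise scores. Put $\Delta=3\log(en)$.

**LEMMA 1.** *Changing one row changes $F$ by at most $\Delta$ in $\ell_\infty$. Moreover,*

$$F_{ij}(D)=\sum_{x,y}\varphi(c_{xy};c_{x\cdot},c_{\cdot y}),$$

*where $\varphi$ is $\Delta$-Lipschitz on $\mathbb R$ in its first argument.*

PROOF. For $T$, take $\varphi(c;a,b)=|c-ab/n|/2$. By the triangle inequality, $T$ is 3-Lipschitz in the pair's distribution under total variation distance. Thus $nT$ has sensitivity at most 3.

For $I$, take $\varphi=0$ if $ab=0$. Otherwise take $\varphi(c;a,b)=c\log(cn/(ab))$ at the integers $0\le c\le n$, interpolate linearly, and extend by constants. The increments of $c\log c$ lie in $[0,\log(en)]$, and $|\log(n/(ab))|\le\log n$. This gives the Lipschitz bound. Finally, $nI-n\log n$ is a signed combination of three sums of the form $\sum c\log c$. Changing a row changes each sum by at most $\log(en)$. □

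## 4. OUR SOLUTION

Assume until Theorem 1 that $q\le d$ and $n\ge dq/\epsilon$. The solution has three steps.

1. **Describe the scores.** We construct an unbiased description of all scores with about $q$ bits per attribute. The description is not private and is never released.
2. **Search a public candidate set.** We define a randomized search whose distribution depends smoothly on the scores.
3. **Reweight the search.** We modify that distribution to make it private. The short descriptions bound the resulting loss of accuracy.

### 4.1 Describing the Scores

A two-way table has $q^2$ cells, but a score can be estimated from one randomly chosen cell. If we choose one value of each attribute, the count of each selected cell is the size of an intersection of two sets of rows. We first describe all these intersections together.

Let $m\le n$, and let $B_1,\dots,B_d\subseteq[2m]$. Write $s^-_{ij}$ and $s^+_{ij}$ for the numbers of elements of $B_i\cap B_j$ in the first and second halves of $[2m]$. Put

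$$u_{ij}=s^-_{ij}+s^+_{ij}+\frac{|B_i|+|B_j|}{q}+\frac{2m}{q^2}. \tag{2}$$

**LEMMA 2.** *For each integer $\ell\ge0$, there is a string of a fixed length $O(4^\ell dq\Lambda^3)$ from which a decoder who knows the sizes $|B_i|$ can estimate every $s^\pm_{ij}$ to within $2^{-\ell-2}u_{ij}$. The estimates are exact if $4^\ell\ge2n$.*

PROOF. Let $\beta=2^{-\ell-2}$ and $K=\lceil Cq\Lambda/\beta^2\rceil$, where $C$ is a large constant. For $h=0,\dots,\lceil\log 2m\rceil$, form $Z_h\subseteq[2m]$ by keeping each element independently with probability $2^{-h}$. The string lists $B_i\cap Z_h$ whenever $2^{-h}|B_i|\le K$. By the Chernoff bound, each list has more than $2K$ elements with probability at most $e^{-K/3}$.

For a pair $ij$, use the least $h$ at which both sets are listed. Count the elements of $B_i\cap B_j\cap Z_h$ in each half, and multiply by $2^h$. This is exact if $h=0$, which always holds when $4^\ell\ge2n$.

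If $h>0$, then $2^{-h}\max\{|B_i|,|B_j|\}>K/2$, and so $2^{-h}u_{ij}>K/(2q)$. Each sampled count is binomial with mean at most $2^{-h}u_{ij}$. Its rescaled error therefore exceeds $\beta u_{ij}$ with probability at most

$$2\exp(-\beta^22^{-h}u_{ij}/3)\le2\exp(-C\Lambda/6).$$

By a union bound, some choice of the $Z_h$ makes every list short and every estimate accurate. There are $O(d\Lambda)$ lists, each of which we pad to $O(K\Lambda)$ bits. □

The next lemma describes the scores of $D'$ to a decoder who already knows a nearby table $D$.

**LEMMA 3.** *There is a number $1\le\Gamma=O(\Lambda^4)$ with the following property. For every table $D$ and integers $1\le m\le n$ and $M\ge1$, there are a finite set $\mathcal S$, a probability distribution $\lambda$ on $\mathcal S$, and a map $v:\mathcal S\to\mathbb R^w$ such that each $D'$ with $\mathrm{dist}(D,D')\le m$ has a random description $\mathbf s\in\mathcal S$ satisfying*

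$$\mathbb E\,v(\mathbf s)=F(D'),\qquad \mathbb E\|v(\mathbf s)-F(D')\|_\infty^2\le\frac{\Gamma m^2}{M},\qquad \mathbb E\ln\frac1{\lambda(\mathbf s)}\le\Gamma dqM.$$

PROOF. Choose $m$ positions that include all rows where the tables differ. Form a list of $2m$ rows, consisting of these rows of $D$ followed by these rows of $D'$.

The description starts with a header of $O(dq\Lambda)$ bits giving the one-way counts of each half of the list. From $D$ and the header, the decoder knows the one-way counts $c'$ of $D'$. For each pair $ij$, it therefore knows

$$f_{ij}=\sum_{x,y}\varphi(c_{xy};c'_{x\cdot},c'_{\cdot y}),\qquad g_{ij,xy}(z)=\varphi(c_{xy}+z;c'_{x\cdot},c'_{\cdot y})-\varphi(c_{xy};c'_{x\cdot},c'_{\cdot y}).$$

Each $g_{ij,xy}$ is $\Delta$-Lipschitz and vanishes at zero. Also,

$$F_{ij}(D')=f_{ij}+\sum_{x,y}g_{ij,xy}(c'_{xy}-c_{xy}).$$

*Sampling a cell.* Draw a uniform row of the list. Independently replace each of its entries, with probability $1/2$, by a uniform element of $[q]$. Call the result $r$. Let $B_i$ index the listed rows whose $i$th entry is $r_i$.

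The probability of the selected cell $(r_i,r_j)$ is exactly $u_{ij}/(8m)$, with $u_{ij}$ as in (2). Hence

$$\psi_{ij}=8m\,\frac{g_{ij,r_ir_j}(s^+_{ij}-s^-_{ij})}{u_{ij}}$$

satisfies $\mathbb E\psi=F(D')-f$ and $\|\psi\|_\infty\le8m\Delta$.

For each $r$ and $\ell$, fix a string from Lemma 2. Let $\psi^\ell$ result from substituting its estimates into both the numerator and the denominator. With $\beta=2^{-\ell-2}$, the value of $g$ changes by at most $2\Delta\beta u_{ij}$, and the denominator changes by at most $2\beta u_{ij}\le u_{ij}/2$. Since $|g|\le\Delta u_{ij}$, their ratio changes by at most $8\Delta\beta$. Thus

$$\|\psi^\ell-\psi\|_\infty\le16m\Delta2^{-\ell}.$$

*Removing the bias.* Let $\ell^*=O(\Lambda)$ be least with $4^{\ell^*}\ge2n$, so that $\psi^{\ell^*}=\psi$. Put $\psi^{-1}=0$. Independently of $r$, draw $\ell\in\{0,\dots,\ell^*\}$ with probability $P_\ell$ proportional to $4^{-\ell}$, and set

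$$U=(\psi^\ell-\psi^{\ell-1})/P_\ell.$$

Telescoping gives $\mathbb EU=F(D')-f$. Since $\frac34 4^{-\ell}\le P_\ell\le4^{-\ell}$,

$$\mathbb E\|U\|_\infty^2\le\sum_{\ell}\frac{(48m\Delta)^24^{-\ell}}{P_\ell}=O(m^2\Lambda^3).$$

Given the header, $U$ is determined by $r$, $\ell$ and at most two strings from Lemma 2. Their expected total length is $O(d\Lambda+\sum_\ell P_\ell4^\ell dq\Lambda^3)=O(dq\Lambda^4)$.

*Averaging.* Describe $M$ independent copies of $U$, and let $v$ be $f$ plus their average. Nemirovski's inequality [4] states that independent centered vectors $\xi_a\in\mathbb R^w$ satisfy

$$\mathbb E\Big\|\sum_a\xi_a\Big\|_\infty^2\le O(\log 2w)\sum_a\mathbb E\|\xi_a\|_\infty^2.$$

This gives the second-moment bound.

Let $\mathcal S$ contain all descriptions that arise from any $D'$. The length of each field is determined by the preceding fields, so $\mathcal S$ is prefix-free. Take $\lambda(s)$ proportional to $2^{-|s|}$. Kraft's inequality gives $\lambda(s)\ge2^{-|s|}$, which proves the last bound. □

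### 4.2 Searching a Public Candidate Set

Let $\tau=nR$. Our assumptions imply $dq/\epsilon\le\tau\le n$.

**LEMMA 4.** *There is a finite set $\mathcal N\subset\mathbb R^w$, independent of the data, such that every $F(D)$ is within $\ell_\infty$ distance $\tau$ of $\mathcal N$. The number $J=\lfloor\log|\mathcal N|\rfloor+1$ satisfies $J=O(d^2\Lambda)$ and $\sqrt{Jdq}/\epsilon=O(\Gamma\tau)$.*

PROOF. We take the smaller of two sets. The first is the integer grid in $[0,\lceil n\log q\rceil]^w$, whose size has logarithm $O(d^2\Lambda)$.

For the second, apply Lemma 3 to a fixed public table, with $m=n$ and $M=\lceil3\Gamma n^2/\tau^2\rceil$. By two applications of Markov's inequality, every table has a description $s$ with error at most $\tau$ and $\lambda(s)\ge\exp(-3\Gamma dqM)$. The number of descriptions with such a weight has logarithm $O(\Gamma^2dqn^2/\tau^2)$. Use their images under $v$.

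The last assertion follows from the first size bound when $\tau=d\sqrt{dq}/\epsilon$, and from the second when $\tau^2=dqn/\epsilon$. □

Set

$$t=\max\{\tau,\ 8\Gamma\sqrt{Jdq}/\epsilon\}=O(\Gamma^2\tau),\qquad t_0=t\,(1+\ln(4wJ)). \tag{3}$$

**Algorithm 1** Search for a Target Vector

**Input:** Target $a\in\mathbb R^w$  
**Output:** Transcript $\omega$ and estimate $z(\omega)$

1. Set $\mathcal N_1=\mathcal N$.
2. For $j=1,\dots,J$:
   - Let $z_j$ be a fixed choice of coordinatewise median of $\mathcal N_j$, or $0$ if $\mathcal N_j$ is empty.
   - Draw $(i_j,\sigma_j)\in[w]\times\{\pm1\}$, giving $(i,\sigma)$ probability proportional to $\exp(\sigma(a-z_j)_i/t)$.
   - Set $\mathcal N_{j+1}=\{z\in\mathcal N_j:\sigma_j(z-z_j)_{i_j}>0\}$.
3. Draw $j^*$ uniformly from $[J]$.
4. Return $\omega=((i_j,\sigma_j)_{j\le J},j^*)$ and $z(\omega)=z_{j^*}$.

The transcript determines every $z_j$ without reference to $a$. Write $p_a(\omega)>0$ for its probability.

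**LEMMA 5.** *(i) If $a=F(D)$, then $\|z(\omega)-a\|_\infty\le t_0$ with probability at least $1/(2J)$.*

*(ii) For every table $D$ and integer $0\le m\le n$,*

$$\sum_\omega\ \max_{\mathrm{dist}(D,D')\le m}p_{F(D')}(\omega)\le\exp(\Gamma dq+\epsilon m/4).$$

PROOF. (i) Call round $j$ bad if $\|a-z_j\|_\infty>t_0$ but $\sigma_j(a-z_j)_{i_j}\le t$. Given the earlier rounds, this has probability at most $2w\exp(1-t_0/t)=1/(2J)$. With probability at least $1/2$, no round is bad.

Each round deletes at least half of the candidates, so $\mathcal N_{J+1}$ is empty. Some candidate is within $\tau\le t$ of $a$. In the round $j$ that deletes it, $\sigma_j(a-z_j)_{i_j}\le t$. If that round is not bad, then $\|a-z_j\|_\infty\le t_0$. We have $j^*=j$ with probability $1/J$.

(ii) The case $m=0$ is immediate. For fixed $\omega$, the function $a\mapsto-\ln p_a(\omega)$ is an affine function plus $J$ log-partition functions. The second derivative of each in direction $h$ is the variance of a variable bounded by $\|h\|_\infty/t$. Taylor's theorem therefore gives, for any finitely supported $V$ with mean $a$,

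$$\ln p_a(\omega)\le\mathbb E\ln p_V(\omega)+\frac{J}{2t^2}\mathbb E\|V-a\|_\infty^2.$$

Apply this with $a=F(D')$ and $V=v(\mathbf s)$ from Lemma 3. Define $\bar p=\sum_s\lambda(s)p_{v(s)}$. This is a probability distribution that does not depend on $D'$, and $p_{v(s)}\le\bar p/\lambda(s)$. Hence

$$\ln p_{F(D')}(\omega)\le\ln\bar p(\omega)+\Gamma dqM+\frac{\Gamma Jm^2}{2Mt^2}.$$

Choose $M=\lceil (m/t)\sqrt{J/(dq)}\rceil$. By (3), the last two terms total at most

$$\Gamma dq+2\Gamma m\sqrt{Jdq}/t\le\Gamma dq+\epsilon m/4.$$

Exponentiate, maximize over $D'$, and sum over $\omega$. □

### 4.3 Reweighting the Search

Define

$$H_D(\omega)=\max_{D'}e^{-\epsilon\,\mathrm{dist}(D,D')/4}\,p_{F(D')}(\omega),$$

$$W_D(\omega)=H_D(\omega)\exp\left(-\frac{\epsilon}{4\Delta}\|z(\omega)-F(D)\|_\infty\right).$$

Our mechanism draws $\omega$ with probability proportional to $W_D(\omega)$ and releases $z(\omega)/n$. The factor $H_D$ is the envelope of [11]. The second factor allows the envelope to have exponentially large total mass without harming accuracy.

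**THEOREM 1.** *For either score, every $q\ge2$ and every $n\ge d\bar q/\epsilon$, there is an $\epsilon$-differentially private mechanism that, with probability at least $9/10$, estimates all pairwise scores to within $O(R\log^9(dn))$.*

PROOF. If $q>d$, then $R=d^2/(\epsilon n)$. Independent Laplace noise of scale $w\Delta/(\epsilon n)$ is private and has maximum error $O(R\Lambda^2)$ with the required probability.

Suppose $q\le d$. Changing one row changes each factor of $W_D(\omega)$ by a ratio of at most $e^{\epsilon/4}$. The weight and its normalizing sum each change by a ratio of at most $e^{\epsilon/2}$, which proves privacy.

Since $H_D\ge p_{F(D)}$, Lemma 5(i) gives

$$\sum_\omega W_D(\omega)\ge\frac1{2J}e^{-\epsilon t_0/(4\Delta)}.$$

Summing Lemma 5(ii) over the possible distances gives $\sum_\omega H_D(\omega)\le(n+1)e^{\Gamma dq}$. Therefore

$$\Pr\big[\|z(\omega)-F(D)\|_\infty>t_0+x\big]\le2J(n+1)\exp\left(\Gamma dq-\frac{\epsilon x}{4\Delta}\right).$$

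This is at most $1/10$ for some $x=O(\Delta\Gamma dq/\epsilon)=O(\Lambda^5\tau)$. Finally, $t_0=O(\Gamma^2\Lambda\tau)=O(\Lambda^9\tau)$ and $\tau=nR$. □

## 5. LOWER BOUNDS

We now construct tables in which a binary attribute stores almost $\bar q$ arbitrary bits. Each bit can be read from its score against one other attribute. The following lemma turns such a construction into a lower bound.

**LEMMA 6.** *Let $1\le B\le d/2$. Suppose that every binary $B\times(d-B)$ matrix $S$ has a table $D_S$, and that these tables differ only in their first $n'\le dB/(8\epsilon)$ rows. Suppose also that the score of $(A_i,A_{B+j})$ in $D_S$ is above $\theta+\alpha$ when $S_{ij}=1$ and below $\theta-\alpha$ when $S_{ij}=0$. Then accuracy $\alpha$ is unattainable.*

PROOF. An accurate graph determines all $N=B(d-B)\ge dB/2$ bits of $S$. By group privacy, a successful mechanism run on one fixed $D_S$ would give each of $2^N$ disjoint events probability at least $\frac23e^{-\epsilon n'}\ge\frac23e^{-N/4}$. Their total exceeds 1, because $2e^{-1/4}>3/2$. □

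### 5.1 Decoding with a Dependency Score

*Definition 3.* (Parity Code) A $(b,k,L)$-parity code consists of permutations $\pi_{i,u}$ of $[L]$, for $i\in[b]$ and $u\in[k]$, and functions $y_{S,u}:[L]\to\{\pm1\}$, for $S\in\{0,1\}^b$, such that

$$\prod_{u=1}^k y_{S,u}(\pi_{i,u}(x))=(-1)^{S_i}\qquad\text{for all }S,i,x.$$

We can decrease $b$ by fixing unused message bits. The next lemma is a form of the standard Reed–Muller construction.

**LEMMA 7.** *If $k\ge2$ is a power of two and $\nu\ge1$ is an integer, there is a parity code with $L=k^\nu$ and $b=\binom{\nu+k-1}{\nu}$. In particular, $(k/\nu)^\nu\le b\le L$.*

PROOF. The polynomials of total degree at most $k-1$ form a $b$-dimensional space of functions on $\mathbb F_k^\nu$. Choose points $a_1,\dots,a_b$ at which their values can be prescribed freely, and choose $g_S$ with $g_S(a_i)=S_i$. Let $f_S(u,z)$ be its homogenization to degree $k-1$, so that $f_S(1,z)=g_S(z)$.

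The coefficient of $u^{k-1}$ in $f_S(u,x+ua_i)$ is $f_S(1,a_i)=S_i$. The sum of $u^j$ over $\mathbb F_k$ is zero for $0\le j<k-1$ and one for $j=k-1$. Hence $\sum_u f_S(u,x+ua_i)=S_i$.

Take an $\mathbb F_2$-linear map $\chi:\mathbb F_k\to\mathbb F_2$ with $\chi(1)=1$. Set $\pi_{i,u}(x)=x+ua_i$ and $y_{S,u}(z)=(-1)^{\chi(f_S(u,z))}$. □

Given a parity code with $k$ even, draw independently and uniformly an index $u\in[k]$, a position $z\in[L]$, and a *mask* $\mu\in\{\pm1\}^k$ with product 1. Define

$$X_i=(\pi_{i,u}^{-1}(z),\mu),\qquad Y_S=\mu_u\,y_{S,u}(z). \tag{4}$$

EXAMPLE 1. *For $k=2$ and $\nu=1$, we can label the eight outcomes by bits $(x_1,x_2,\mu)$. Then $X_1=(x_1,\mu)$, $X_2=(x_2,\mu)$ and $Y_S=(-1)^{\mu+S_2x_1+S_1x_2}$. The attribute $Y_S$ is determined by $X_i$ if $S_i=0$, and is independent of $X_i$ if $S_i=1$.*

In general, $u$ is uniform given $X_i=(x,\mu)$. Thus $\mathbb E[Y_S\mid X_i]$ is the average of the $k$ signs $\mu_u y_{S,u}(\pi_{i,u}(x))$. For fixed $x$ and random $\mu$, these signs are uniform subject to having product $(-1)^{S_i}$. For any function $\Phi$, it follows that

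$$\mathbb E\,\Phi(\mathbb E[Y_S\mid X_i])=\mathbb E\,\Phi(\bar\sigma)+(-1)^{S_i}\gamma_\Phi,\qquad \gamma_\Phi=\mathbb E\Big[\Phi(\bar\sigma)\prod_u\sigma_u\Big]. \tag{5}$$

Here $\sigma$ is uniform on $\{\pm1\}^k$, and $\bar\sigma$ is its average. Both scores have the form of the left side. What matters is the size of $\gamma_\Phi$.

### 5.2 Fitting the Code into Small Domains

For a sign-valued $Y$, put $\rho(X,Y)=\mathbb E\,|\mathbb E[Y\mid X]|$. If $\mathbb EY=0$, then $T(X,Y)=\rho(X,Y)/2$.

*Definition 4.* (Gadget) A $(b,Q,\gamma)$-gadget consists of variables $X_1,\dots,X_b$ with at most $Q$ values each, and signs $Y_S$ for $S\in\{0,1\}^b$, on one finite probability space. For some $\theta$, we require $\rho(X_i,Y_S)\ge\theta+\gamma$ when $S_i=1$, and $\rho(X_i,Y_S)\le\theta-\gamma$ when $S_i=0$. The gadget is *balanced* if every $Y_S$ has mean zero.

There is a trivial $(1,1,1/2)$-gadget: $X_1$ and $Y_1$ are constant, and $Y_0$ is a uniform sign.

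**LEMMA 8.** *A $(b,k,L)$-parity code with $k$ even gives a $(b,\,8k^4L,\,k^{-3/2}/3)$-gadget.*

PROOF. Take $\Phi(z)=|z|$ in (5). Let $s$ be the sum of the first $k-2$ signs, which is even. Averaging $|s+\sigma_{k-1}+\sigma_k|\,\sigma_{k-1}\sigma_k$ over the last two signs gives

$$\tfrac14\big(|s+2|-2|s|+|s-2|\big)=\mathbf 1[s=0].$$

When $s=0$, the first $k-2$ signs have product $(-1)^{k/2-1}$. Therefore

$$|\gamma_\Phi|=\frac1k\binom{k-2}{k/2-1}2^{-(k-2)}\ge\gamma_0:=\frac1{k\sqrt{2k}}.$$

To shrink the domain, sample a list of $8k^4$ masks. For a fixed $y\in\{\pm1\}^k$, consider the average over the list of $|k^{-1}\sum_u\mu_uy_u|$. By Hoeffding's inequality, it differs from its expectation by more than $\gamma_0/2$ with probability at most $2e^{-2k}$. Since $2^{k+1}e^{-2k}<1$, some list works for all $y$.

Use a uniform mask from this list in (4), and let $X_i$ record its index. The gap is at least $\gamma_0/2\ge k^{-3/2}/3$. Complement the labels $S$ if necessary. □

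The next lemma trades gap for message length, and only doubles the domain.

**LEMMA 9.** *For every odd $h\ge1$, a $(b,Q,\gamma)$-gadget gives a balanced $(hb,\,2Q,\,\gamma/\sqrt{2h})$-gadget.*

PROOF. Add independent uniform signs $\zeta_1,\dots,\zeta_h$ to the probability space. For $S=(S^1,\dots,S^h)$, define

$$X'_{i,a}=(X_i,\zeta_a),\qquad Y'_S=\mathrm{sign}\Big(\sum_a\zeta_aY_{S^a}\Big).$$

Given the original outcome, the summands are independent uniform signs. Thus $\mathbb EY'_S=0$. Their majority has correlation

$$\beta_h=\binom{h-1}{(h-1)/2}2^{-(h-1)}\ge\frac1{\sqrt{2h}}$$

with each summand. It follows that $\mathbb E[Y'_S\mid X'_{i,a}]=\beta_h\zeta_a\mathbb E[Y_{S^a}\mid X_i]$. Every value of $\rho$ is therefore multiplied by $\beta_h$. □

### 5.3 Results for the Total Variation Score

**LEMMA 10.** *There is a constant $C_0$ with the following property. Suppose that a balanced $(B,Q,\gamma)$-gadget exists with*

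$$Q\le q,\qquad B\le d/2,\qquad n\ge dB/\epsilon,\qquad dB\gamma^2\ge C_0(Q+\log d).$$

*Then accuracy $\gamma dB/(50\epsilon n)$ is unattainable for $T$.*

PROOF. Let $n'$ be the largest integer at most $dB/(8\epsilon)$ for which $n-n'$ is even. For large $C_0$, we have $n'\ge dB/(16\epsilon)$. Given a matrix with columns $S^1,\dots,S^{d-B}$, sample $n'$ independent rows of

$$(X_1,\dots,X_B,Y_{S^1},\dots,Y_{S^{d-B}}).$$

Each pair $(X_i,Y_{S^j})$ has at most $2Q$ cells. Its empirical distribution has expected total variation error at most $\frac12\sqrt{2Q/n'}$, which is at most $\gamma/48$ for large $C_0$. By McDiarmid's inequality, the error exceeds $\gamma/24$ with probability at most $\exp(-2n'(\gamma/48)^2)<d^{-2}$. Fix a sample in which all these errors are at most $\gamma/24$.

Append $n-n'$ rows that do not depend on the matrix. In them, each $X$-attribute is constant. The $Y$-attributes are all $+1$ in half of these rows and all $-1$ in the other half.

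Put $\kappa=n'/n$. If the sample had exactly its intended distribution, each pair's score would be $\kappa\rho/2$, because the appended rows contribute zero to every $\mathbb E[Y\mathbf 1[X=x]]$. Since $T$ is 3-Lipschitz, the actual score differs from this by at most $\kappa\gamma/8$. It lies on the required side of $\kappa\theta/2$ with margin at least

$$\frac{3\kappa\gamma}{8}>\frac{\gamma dB}{50\epsilon n}.$$

Apply Lemma 6. □

**THEOREM 2.** *There are constants $c,C>0$ such that the following holds for $T$, for all sufficiently large $d$, all $q\ge2$, all $\epsilon\le1$ and all $n\ge d\bar q/\epsilon$.*

*(i) Accuracy $R\exp(-C\sqrt{\ln d\,\ln\ln d})$ is unattainable.*

*(ii) If $q\ge d^2$, accuracy $cd^2/(\epsilon n\log^3d)$ is unattainable.*

PROOF. (i) Put $\xi=\exp(\sqrt{\ln d\,\ln\ln d})$, and choose a power of two $k\in[\xi,2\xi)$. We first find a $(b,Q,\gamma)$-gadget with

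$$\bar q\,\xi^{-O(1)}\le b\le Q\le\bar q/2,\qquad \gamma\ge\xi^{-O(1)}. \tag{6}$$

If $\bar q<16k^5$, the trivial gadget suffices. Otherwise, let $\nu\ge1$ be largest with $16k^{\nu+4}\le\bar q$. Then $\nu\le\ln d/\ln\xi$, so $\nu^\nu\le\xi$. Lemmas 7 and 8 give $b\ge k^\nu/\xi\ge\bar q/(16k^5\xi)$, and (6) follows.

Let

$$h_0=\min\left\{\frac d{\bar q},\ \frac{\epsilon n}{d\bar q}\right\}\ge1,$$

and let $h\ge h_0/3$ be the largest odd integer at most $h_0$. Apply Lemma 9. The resulting gadget has $B=hb\le d/2$, domain size at most $q$, and $dB/\epsilon\le n$.

The remaining condition of Lemma 10 follows from $db\gamma^2\ge2C_0(\bar q+\log d)$. This holds for large $d$ by (6), because $\xi=d^{o(1)}$. The unattainable accuracy is

$$\frac{\gamma}{\sqrt{2h}}\cdot\frac{dhb}{50\epsilon n}\ge\xi^{-O(1)}\frac{d\bar q\sqrt{h_0}}{\epsilon n}=\xi^{-O(1)}R.$$

(ii) Choose a power of two $k\in[\ln^2d,2\ln^2d)$, and let $\nu$ be largest with $k^{\nu+8}\le d^2$. Then $\nu\le\ln d/\ln\ln d$ and $\nu=\Theta(\ln d/\ln\ln d)$. For large $d$, Lemma 7 gives

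$$b\ge k^{\nu/2}(\sqrt k/\nu)^\nu\ge d\,k^{-9/2}(\ln\ln d)^\nu\ge d.$$

Keep $B=\lfloor d/2\rfloor$ message bits. Apply Lemma 8, and then Lemma 9 with $h=1$. This gives a balanced gadget with $Q\le16d^2/k^4\le q$ and $\gamma=\Theta(k^{-3/2})$. Since $(Q+\log d)/\gamma^2=O(d^2/k)$, Lemma 10 applies. □

Theorems 1 and 2 determine the optimal error for $T$ as claimed. When $q\ge d^2$, the mechanism of [21], which ignores all relations among the scores, is optimal within a factor $O(\log^3d)$.

### 5.4 Results for Mutual Information

For mutual information, our lower bound on the coefficient in (5) is exponentially small in $k$. We therefore use fewer queries and a longer code.

**LEMMA 11.** *Suppose that a $(b,k,L)$-parity code exists with $k$ even, $b\le d/2$, $2^kL\le q$ and $k2^kL\le db/(8\epsilon)$. For every even $n\ge db/\epsilon$, accuracy $e^{-k}db/(20k^2\epsilon n)$ is unattainable for $I$.*

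PROOF. In (4), $Y_S$ is a uniform sign. Thus $I(X_i,Y_S)$ is the left side of (5) for

$$\Phi(z)=1-H_2\Big(\frac{1+z}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)},$$

where $H_2$ is binary entropy. Expanding $\bar\sigma^{2j}$ shows that $\mathbb E[\bar\sigma^{2j}\prod_u\sigma_u]$ is nonnegative, and equals $k!/k^k$ when $2j=k$. Hence $\gamma_\Phi\ge e^{-k}/k^2$.

The space in (4) has $k2^{k-1}L$ equally likely outcomes. Given $d-b$ messages, form a block with one row per outcome, containing the $b$ attributes $X_i$ and the corresponding $d-b$ attributes $Y_S$. Repeat it to fill an even number $n'$ of rows between $db/(16\epsilon)$ and $db/(8\epsilon)$.

In the remaining rows, give every $X$-attribute a new value, and set the $Y$-attributes to each sign equally often. This multiplies every $I(X_i,Y_S)$ by exactly $n'/n$. After complementing the labels, Lemma 6 applies with any $\alpha<\gamma_\Phi n'/n$. □

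**THEOREM 3.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. If $b$ is an integer with $C\le b\le d/2$, and*

$$\min\{q,d/\epsilon\}\ge b^{C\log\log b},$$

*then accuracy $db^{1-\eta}/(\epsilon n)$ is unattainable for $I$ for every even $n\ge db/\epsilon$.*

PROOF. Choose a power of two $k$ with $\frac\eta4\ln b<k\le\frac\eta2\ln b$, and put $\nu=\lceil e^{8/\eta}\rceil k$. The code of Lemma 7 has at least $(\nu/k)^{k-1}\ge e^{4k/\eta}\ge b$ message bits. Also, $8k2^kL=b^{O_\eta(\log\log b)}$. For large $b$, we have $e^{-k}/(20k^2)\ge b^{-\eta}$. Apply Lemma 11. □

Taking $b=\lfloor d/2\rfloor$ gives the lower bound $\Omega(d^{2-\eta}/(\epsilon n))$ when $q$ and $1/\epsilon$ are at least $d^{C\log\log d}$. No guarantee of the form $d^{2-\delta}\,\mathrm{polylog}(dqn)/(\epsilon n)$, with $\delta>0$, can therefore hold for all parameters.

At $\epsilon=1$ and $q=d$, we may take $b=d^{\Theta_\eta(1/\log\log d)}$. Then $2db$ rows do not suffice for accuracy $b^{-\eta}/2$. Since $\eta$ is arbitrary, this rules out a sample bound of the form $d\cdot\mathrm{poly}(\log d,\log q,1/\alpha)$.

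Lemma 11 also identifies an obstacle to improving Theorem 1 at constant $\epsilon$. Suppose that error $d^{2-\delta}\,\mathrm{polylog}(dn)/n$ were attainable at $\epsilon=1$ for all domain sizes, where $0<\delta<1$. Fix an even $k$. Given a parity code with $L\le b^{2+\delta}$, take $d=\lceil8k2^kb^{1+\delta}\rceil$ and $n=2db$. The lemma forces error $\Omega_k(1)$, whereas the assumed bound is $\widetilde O(b^{-\delta^2})$.

Such a mechanism would thus prove a superquadratic length lower bound for parity codes with any fixed even number of queries. For large constant $k$, the known lower bounds for locally decodable codes have exponent only about $k/(k-2)$ [3, 14].

## 6. CONCLUSION

A dependency graph can be published with less error than pairwise budget division gives, provided the domain size is well below the number of attributes. For the total variation score, (1) is the optimal rate up to $d^{o(1)}$ and logarithmic factors, and the advantage disappears when $q$ reaches $d$. For mutual information, the same upper bound holds, and pairwise division is nearly optimal for large domains and small $\epsilon$. We leave open the exact rate for mutual information at constant $\epsilon$, an efficient mechanism attaining (1), and the corresponding rates under approximate differential privacy.

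## 7. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *STOC*, 1996.

[2] A. Ambainis, D. Leung, L. Mančinska, and M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.

[3] D. Woodruff. New lower bounds for general locally decodable codes. *ECCC*, TR07-006, 2007.

[4] L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2), 2010.

[5] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *STACS*, 1990.

[6] K. Cai, X. Lei, J. Wei, and X. Xiao. Data synthesis via differentially private Markov random fields. *PVLDB*, 14(11), 2021.

[7] R. Chen, Q. Xiao, Y. Zhang, and J. Xu. Differentially private high-dimensional data publication via sampling-based inference. In *KDD*, 2015.

[8] Y. Chen and A. Machanavajjhala. On the privacy properties of variants on the sparse vector technique. arXiv:1508.07306, 2015.

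[9] A. De. Lower bounds in differential privacy. In *TCC*, 2012.

[10] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[11] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[12] P. Gibbons and S. Tirthapura. Estimating simple functions on the union of data streams. In *SPAA*, 2001.

[13] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[14] I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. In *STOC*, 2003.

[15] M. Lyu, D. Su, and N. Li. Understanding the sparse vector technique for differential privacy. *PVLDB*, 10(6), 2017.

[16] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[17] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. In *SODA*, 2023.

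[18] Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

[19] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[20] A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. In *STOC*, 2010.

[21] T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

[22] H. Zhang, G. Kamath, J. Kulkarni, and Z. S. Wu. Privately learning Markov random fields. In *ICML*, 2020.

[23] J. Zhang, G. Cormode, C. M. Procopiuc, D. Srivastava, and X. Xiao. PrivBayes: Private data release via Bayesian networks. *ACM TODS*, 42(4), 2017.

[24] Z. Zhang, T. Wang, N. Li, J. Honorio, M. Backes, S. He, J. Chen, and Y. Zhang. PrivSyn: Differentially private data synthesis. In *USENIX Security*, 2021.
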